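# Counting Communities in Preference Networks: Strong Group Stability Is Local

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. (2016) replaced group stability (GS), a coNP-hard axiom for communities in preference networks, by the efficiently checkable strong group stability (SGS). They regarded the change as a mild one. We ask how many communities a single individual can belong to, and find that the two axioms are far apart. Under SGS an individual lies in at most $(27/4)^{k-1}$ communities of size $k$, however large the network is, and these can be listed in time independent of the network size $n$. The bound is optimal up to the base of the exponent. Under GS the maximum is $\Theta_k(n^{k-2})$, and finding a small community through a given individual is W[2]-hard. The axioms also differ globally. Almost all subsets of a network can be group-stable, whereas the maximum number of strongly group-stable sets lies between $1.79^n$ and $1.94^n$ for large $n$. Finally, we show that the clique-growing function of Zeng et al. has $\Theta(n^2)$ communities in the worst case.

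## I. Introduction

Community detection looks for closely related groups in a network. When the groups may overlap, a definition of community has to be permissive enough to let one person belong to several of them. It also has to be selective enough for the list of her communities to carry information.

Kleinberg (2002) studied axioms for non-overlapping clusterings. Balcan et al. (2013) considered overlapping communities in networks where each individual ranks all the others. They bounded the number of communities that elect themselves by a constant margin of votes, and gave a randomized local algorithm for finding them when the vote is a majority. Borgs et al. (2016) proposed six axioms for community functions on such preference networks. The central one, GS, is coNP-complete to check.

Zeng et al. (2016) removed this obstacle with the stronger axiom SGS, and measured the richness of the resulting system by counting communities. Adapting an example of Borgs et al., they found networks with $2^{\lfloor n/2\rfloor}$ strongly group-stable sets, and took this as evidence that little is lost in passing from GS to SGS. They also showed that their function $\mathcal C_{grow}\cap\mathcal C_{scomp}$ has between $\Omega(n\log n)$ and $O(n^2)$ communities in the worst case.

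To our knowledge, no nontrivial upper bound on the number of strongly group-stable sets is known, and the following question has not been raised: *how many communities can one individual belong to?* SGS lets a single objector save a subgroup from replacement, so there is no voting margin of the kind used by Balcan et al. Nevertheless, the answer does not depend on the size of the network. We make four contributions.

1. Under SGS, an individual belongs to at most $\frac1{2k-1}\binom{3k-3}{k-1}\le(27/4)^{k-1}$ communities of size $k$, and a deterministic local algorithm lists them. For a natural function satisfying all the refined axioms, the maximum is exactly a Catalan number, $4^{k-o(k)}$.
2. Under GS, the corresponding maximum is $\Theta_k(n^{k-2})$, and deciding whether an individual has a community of size at most $k$ is W[2]-hard.
3. The maximum total number of communities is $(1-\Theta(n^{-1/2}))2^n$ under GS. Under SGS it is $O((\sqrt{15}/2)^n)$, and it is at least $1.79^n$ for large $n$. The previous bounds were $2^n$ and about $1.41^n$.
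4. The worst-case size of $\mathcal C_{grow}\cap\mathcal C_{scomp}$ is $\Theta(n^2)$.

Several of our tools are borrowed. Counting connected sets through search trees is classical for graphs of bounded degree (see Borgs et al., 2013). Here the relevant degree grows with $k$, so that bound gives only $k^{O(k)}$. The global upper bound starts from the shattering lemma of Pajor (1985); Albano and Chornomaz (2017) used shattering to bound the size of concept lattices. Cancelling votes with opposite rankings goes back to McGarvey (1953).

Section II recalls the definitions and restates SGS in terms of prefixes. Section III treats the communities of one individual, Section IV those of a whole network, and Section V the clique-growing function. Section VI lists what remains open.

## II. Preliminaries

### A. Preference networks

A *preference network* $N=(V,\Pi)$ consists of a set $V$ of $n$ individuals and, for each $s\in V$, a total order $\pi_s$ on $V$, written as a list from best to worst. A *prefix* is an initial segment of a list. When $S\subseteq V$ is fixed, its elements are *members* and those of $V-S$ are *outsiders*. A *community function* $\mathcal C$ assigns to each $N$ a collection $\mathcal C(N)$ of non-empty subsets of $V$.

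Let $W$ and $G$ be disjoint non-empty sets. Individual $s$ *weakly prefers* $W$ to $G$ if, for every $i\le\min(|W|,|G|)$, her $i$th best element of $W$ precedes her $i$th best element of $G$. When $|W|=|G|$ we say that she *group-prefers* $W$ to $G$. Equivalently, some bijection $G\to W$ maps each element to one that she ranks higher.

If $s$ group-prefers $W$ to $G$, then her best element of $W\cup G$ lies in $W$ and her worst lies in $G$. Hence:

$(\ast)$ *Two individuals who rank $W\cup G$ in opposite orders cannot both group-prefer $W$ to $G$.*

### B. Existing axioms

A set $S$ is *group-stable* if there are no non-empty $G\subsetneq S$ and $G'\subseteq V-S$ of equal size such that everybody in $S-G$ group-prefers $G'$ to $G$. It is *strongly group-stable* if $S=V$, or if there is no non-empty $G\subsetneq S$ such that everybody in $S-G$ weakly prefers $V-S$ to $G$.

The axioms for a community function are as follows.

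- **A.** Relabelling the individuals relabels the communities.
- **Mon.** A community $S$ survives every change of profile that preserves all relations "$s$ ranks $u$ above $v$" with $s,u\in S$ and $v\in V$.
- **Emb.** If everybody in $V'\subseteq V$ ranks $V'$ first, and $N'$ is the restriction of $N$ to $V'$, then $\mathcal C(N')=\mathcal C(N)\cap2^{V'}$.
- **WC.** $V$ is a community.
- **SA′.** If $\{s\}$ is a community, then $s$ ranks herself first.
- **GS** (respectively **SGS**). Every community is group-stable (respectively strongly group-stable).

A function is *$\mathcal{SA}$-consistent* if it satisfies A, Mon, Emb, WC, SA′ and SGS. Zeng et al. showed that SGS implies GS, and that the same list with GS in place of SGS is equivalent to the system of Borgs et al.

The function $\mathcal C_{comp}$ returns all group-stable sets, and $\mathcal C_{scomp}$ all strongly group-stable sets, in both cases omitting the singletons forbidden by SA′.

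**Example 1.** Let $V=\{1,\dots,5\}$ and
$$\pi_1=[12345],\quad\pi_2=[21534],\quad\pi_3=[31425],\quad\pi_4=[41325],\quad\pi_5=[51234].$$
The set $S=\{1,3,4\}$ is strongly group-stable. Since 3 and 4 rank $S$ first, only $G=\{3,4\}$ needs checking. Individual 1 does not weakly prefer $\{2,5\}$ to $\{3,4\}$, because she ranks 4 above 5.

### C. Properties

Fix $S$. A member $s$ *defends* $G\subseteq S$ if some prefix of $\pi_s$ contains more elements of $G$ than outsiders. She *supports* another member $u$ if she ranks $u$ above all outsiders.

**Lemma 1.** *Let $\emptyset\ne G\subsetneq S\subsetneq V$. A member $s$ fails to weakly prefer $V-S$ to $G$ if and only if some prefix of $\pi_s$ contains more elements of $G$ than outsiders and misses at least one outsider.*

*Consequently, in any strongly group-stable set $S$, every non-empty $G\subsetneq S$ is defended by some $s\in S-G$. If $|S|\ge2$, every member has a supporter.*

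*Proof.* If the $i$th best element of $G$ precedes the $i$th best outsider, take the prefix that ends at the former. Conversely, suppose that a prefix as described contains exactly $j$ outsiders. Then the $(j+1)$st best element of $G$ lies inside it, while the $(j+1)$st best outsider exists and lies beyond it.

This gives the statement on defenders for $S\ne V$, and for $S=V$ that statement is trivial. A defender of $\{u\}$ other than $u$ supports $u$. ∎

Our lower bounds will use the following function.

**Definition 1** ($\mathcal C_{conn}$). The *support digraph* of $S$ has an arc $s\to u$ whenever $s$ supports $u$. A set $S$ with $|S|\ge2$ belongs to $\mathcal C_{conn}(N)$ if this digraph is strongly connected. A singleton $\{s\}$ belongs to it if $s$ ranks herself first.

In Example 1, $\{1,2,3\}$ and $\{1,2,5\}$ belong to $\mathcal C_{conn}(N)$, but $\{1,3,4\}$ does not.

**Lemma 2.** *$\mathcal C_{conn}$ is $\mathcal{SA}$-consistent. In particular, $\mathcal C_{conn}(N)\subseteq\mathcal C_{scomp}(N)$.*

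*Proof.* A, WC and SA′ are immediate. A change allowed by Mon destroys no arc, and the restriction in Emb leaves the support digraph of each $S\subseteq V'$ unchanged. Both also respect the condition on singletons. Finally, if $S\ne V$ is a community and $\emptyset\ne G\subsetneq S$, then some arc goes from $S-G$ to $G$. Lemma 1 gives SGS. ∎

**Remark 1.** Zeng et al. state that $\mathcal C_{scomp}$ satisfies Emb, but this fails for the definition as written. Let $1,2,3$ have the list $[123456]$ and let $4,5,6$ have the list $[456123]$. Then $\{1,2,3,4\}$ is not strongly group-stable, yet it becomes so when a seventh individual is added at the end of every list. We do not use that statement. Our upper bounds for strongly group-stable sets apply to every $\mathcal{SA}$-consistent function, and by Lemma 2 the lower bounds in Theorems 7 and 13 are attained by one.

## III. Communities of one individual

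### A. SGS is local

Write $c_j=\frac1{j+1}\binom{2j}{j}$ for the Catalan numbers, and put
$$T_k=\frac1{2k-1}\binom{3k-3}{k-1}\le(27/4)^{k-1}.$$

**Theorem 3.** *In any preference network, each individual belongs to at most $T_k$ strongly group-stable sets of size $k$.*

The idea is to describe a community $S\ni v$ by exploring it from $v$. By Lemma 1, as long as some members are undiscovered, they outnumber the outsiders in a prefix of some discovered member's list. Such a prefix costs only $O(1)$ bits per new member. Naming its owner, however, would cost $\log k$ bits each time. We avoid this by visiting each member once, and reading her list just far enough that she can never defend the undiscovered members again.

We use words in the signs $+$ and $-$, which count as $+1$ and $-1$. The empty word $\varepsilon$ has sum 0.

**Algorithm 1.** Encode a set $S$ containing $v$.

1. Let $Q$ be the sequence $(v)$, and let $i=1$.
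2. While $i\le|Q|$:
   - Let $s$ be the $i$th entry of $Q$, and let $L$ be $\pi_s$ with all entries of $Q$ deleted.
   - Write $+$ for each member and $-$ for each outsider in $L$. Let $w_i$ be the shortest prefix of this word that has maximum sum, possibly $\varepsilon$.
   - Append to $Q$, in order, the members corresponding to the pluses of $w_i$. Increase $i$ by one.
3. Return $(w_1,\dots,w_{|Q|})$.

In Example 1 with $v=1$, the sets $\{1,2,3\}$, $\{1,2,5\}$ and $\{1,3,4\}$ receive the codes $({+}{+},\varepsilon,\varepsilon)$, $(+,+,\varepsilon)$ and $({-}{+}{+},\varepsilon,\varepsilon)$. This network therefore attains $T_3=3$.

**Lemma 4.** *If $S$ is strongly group-stable, then Algorithm 1 ends with all of $S$ in $Q$. Given $N$ and $v$, the code determines $S$.*

*Proof.* Consider iteration $i$, which treats $s$, and let $Q'$ be the set of entries of $Q$ after this iteration. Take any prefix $P$ of $\pi_s$, and let $y$ be the sign word of the part of $L$ inside $P$.

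If $y$ is a prefix of $w_i$, then $P$ contains no element of $S-Q'$. Otherwise $y=w_iz$, and $z$ has sum at most 0 by the choice of $w_i$. The elements of $S-Q'$ in $P$ are exactly the pluses of $z$, while every minus of $z$ is an outsider in $P$. In both cases $P$ contains at least as many outsiders as elements of $S-Q'$. So $s$ defends no subset of $S-Q'$.

At termination every entry of $Q$ has been treated, so nobody in $Q$ defends $S-Q$. Since $v\in Q$, Lemma 1 forces $S-Q=\emptyset$.

To decode, repeat the iterations. The list $L$ depends only on the current $Q$, and $w_i$ says which of its entries to append. ∎

Call a word a *record word* if each of its non-empty suffixes has positive sum. Every $w_i$ is a record word, since its sum exceeds that of each shorter prefix.

**Lemma 5.** *There are exactly $c_j$ record words with $j$ pluses.*

*Proof.* Reverse the word, append one plus, and then append minuses until the sum is 0. The result has $j+1$ pluses and sum 0, and all its non-empty proper prefixes have positive sum. Every such word arises exactly once: the inverse map deletes the last plus and all that follows it, and reverses the rest. These words have the form ${+}D{-}$, where $D$ is a Dyck word with $j$ pluses, so there are $c_j$ of them. ∎

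We need two standard facts (Graham et al., 1994, Sections 5.4 and 7.5). The first is the cycle lemma: if non-negative integers $j_1,\dots,j_k$ have sum $k-1$, then exactly one of their $k$ cyclic shifts satisfies
$$j_1+\dots+j_i\ge i\qquad\text{for all }i<k.\tag{1}$$
The second is that $c(x)=\sum_jc_jx^j$ satisfies $[x^j]\,c(x)^k=\frac{k}{2j+k}\binom{2j+k}{j}$.

*Proof of Theorem 3.* By Lemma 4, distinct strongly group-stable sets of size $k$ containing $v$ have distinct codes, each consisting of $k$ record words. Let $j_i$ be the number of pluses in $w_i$. After iteration $i$ we have $|Q|=1+j_1+\dots+j_i$. Hence the $j_i$ have sum $k-1$ and satisfy (1). By Lemma 5 and the two facts, the number of such codes is
$$\frac1k[x^{k-1}]\,c(x)^k=\frac1{3k-2}\binom{3k-2}{k-1}=T_k.\qquad∎$$

The encoding also gives a local algorithm. We assume that reading an entry of a list and comparing two names take constant time.

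**Theorem 6.** *Given $n$, $v$ and $k$, the communities of size $k$ in $\mathcal C_{scomp}(N)$ that contain $v$ can be listed in time $(27/4)^kk^{O(1)}$. No list is read beyond position $2k$.*

*Proof.* There are $kT_k$ sequences of $k$ record words with $k-1$ pluses in total. Through the bijection with Dyck words, they can be generated in time $k^{O(1)}$ each. Decode each sequence, discarding it if $Q$ or a list runs out. Output the decoded set $S$ if it belongs to $\mathcal C_{scomp}(N)$ and Algorithm 1 returns that same sequence. By Lemma 4, each required set is output exactly once.

A prefix in which some of the members outnumber the outsiders has length less than $2k$. Hence encoding and decoding need only the first $2k$ entries of each member's list. By Lemma 1, these entries and the number $n-k$ also decide whether a member weakly prefers $V-S$ to a given $G$. Algorithm 1 of Zeng et al. decides strong group stability with $O(k^3)$ such tests. ∎

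In particular, a network has at most $nT_k/k$ strongly group-stable sets of size $k$. Those of size $O(\log n)$ are polynomially many and can all be listed in polynomial time.

### B. A Catalan lower bound

Exponential dependence on $k$ is unavoidable, even when all the refined axioms are imposed.

**Theorem 7.** *The maximum, over all $N$ and $v$, of the number of communities of size $k$ in $\mathcal C_{conn}(N)$ that contain $v$ is exactly $c_{k-1}$.*

*Proof.* For the upper bound, change Algorithm 1 so that $w_i$ is the longest prefix consisting only of pluses. At termination no arc of the support digraph leaves $Q$, so $Q=S$. The code is now determined by $j_1,\dots,j_k$. By the cycle lemma there are $\frac1k\binom{2k-2}{k-1}=c_{k-1}$ possibilities.

For the lower bound, let $V$ be the complete ordered $k$-ary tree of depth $k$ with root $v$. Each individual lists herself, then her ancestors, then her children in order, and then everybody else. Consider the $k$-vertex subtrees containing $v$ in which the chosen children of each vertex form an initial segment of its children. They correspond to the ordered rooted trees on $k$ vertices, so there are $c_{k-1}$ of them. In each, every member supports her parent and her chosen children. The support digraph is therefore strongly connected. ∎

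### C. GS is not local

Under GS, both the counting bound and the algorithm break down.

**Theorem 8.** *For $2\le k\le n$, the maximum number of communities of size $k$ in $\mathcal C_{comp}(N)$ that contain a given individual lies between $\binom{n-2}{k-2}$ and $(k-1)\binom{n-2}{k-2}$.*

*Proof.* Let $G'$ consist of the first $k-1$ individuals other than $v$ in $\pi_v$. A group-stable set $S\ni v$ of size $k$ meets $G'$, since otherwise $v$ group-prefers $G'$ to $S-\{v\}$. This gives the upper bound.

For the lower bound, let everybody rank two individuals $a,b$ first, and let $a$ and $b$ rank the others in opposite orders. Take any $S\supseteq\{a,b\}$. A group containing $a$ or $b$ cannot be replaced, because its best element precedes all outsiders in every list. A group containing neither cannot be replaced, by $(\ast)$. So $S$ is group-stable. ∎

**Theorem 9.** *Deciding whether $v$ belongs to a community of size at most $k$ in $\mathcal C_{comp}(N)$ is W[2]-hard with parameter $k$.*

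*Proof.* We reduce from Set Cover, which asks whether a non-empty set $E$ is covered by at most $\ell$ of the subsets $E_1,\dots,E_m$. It is W[2]-hard with parameter $\ell$ (Downey and Fellows, 1999). Replace the instance by four disjoint copies and multiply $\ell$ by four. Then a cover of size at most $\ell+3$ exists only if one of size at most $\ell$ does. Put $k=\ell+4$.

The individuals are $a,b,c,v$, a set $X=\{x_1,\dots,x_m\}$, and a set $W$ containing $k$ copies of each element of $E$. Every list begins with $a,b,c$ and continues as follows, with unspecified orders arbitrary.

- For $b$: $x_1,\dots,x_m$, then $W$, then $v$.
- For $c$: $x_m,\dots,x_1$, then $W$, then $v$.
- For $x_i$: the copies of the elements of $E-E_i$, then $v$, then the rest.
- For everybody else, including $a$: $W$, then $v$, then $X$.

Let $S\ni v$ be a community with $|S|\le k$. By SA′, $S\ne\{v\}$. Suppose that some $e\in E$ lies in no $E_i$ with $x_i\in S$. Some copy of $e$ is an outsider, and all of $S-\{v\}$ rank it above $v$, contradicting group stability. Hence there is a cover of size at most $k-1=\ell+3$.

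Conversely, let $Y\subseteq X$ represent a cover of size at most $\ell$, and put $S=\{a,b,c,v\}\cup Y$. Suppose that everybody in $S-G$ group-prefers $G'\subseteq V-S$ to a non-empty $G\subsetneq S$. As $a,b,c$ precede all outsiders in every list, they lie in $S-G$. For both $b$ and $c$, an outsider preceding an element of $X$ is itself in $X$.

If $v\notin G$, then $G\cup G'\subseteq X$, contradicting $(\ast)$. So $v\in G$. The list of $a$ shows that $G'$ contains some $w\in W$. The bijections of $b$ and $c$ must then both map $G-\{v\}$ onto $G'-\{w\}\subseteq X$. By $(\ast)$, we get $G=\{v\}$ and $G'=\{w\}$. But some $x_i\in Y$ covers the element of which $w$ is a copy, and she ranks $v$ above $w$. This contradiction shows that $S$ is group-stable. ∎

## IV. Communities of a whole network

### A. GS can accept almost every set

**Theorem 10.** *The maximum of $|\mathcal C_{comp}(N)|$ over networks with $n$ individuals is $(1-\Theta(n^{-1/2}))2^n$.*

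*Proof.* By the reflection principle, the fraction of sign words of length $r$ having no prefix of positive sum is $\beta_r=2^{-r}\binom r{\lfloor r/2\rfloor}=\Theta(r^{-1/2})$.

In any network, fix $s$. There are $\beta_{n-1}2^{n-1}-1$ sets $S\supsetneq\{s\}$ for which every prefix of $\pi_s$ has at least as many outsiders as elements of $S-\{s\}$. None is group-stable, since $s$ group-prefers her best $|S|-1$ outsiders to $S-\{s\}$.

For the construction, split $V=\{1,\dots,n\}$ into $A=\{1,\dots,\lfloor n/2\rfloor\}$ and $B=V-A$. Everybody in $B$ has the increasing order and everybody in $A$ the decreasing order. Suppose that $G,G'$ witness that $S$ is not group-stable. By $(\ast)$, $S-G$ lies inside $B$ or inside $A$.

In the first case $G\supseteq S\cap A$, and $G'$ is group-preferred to $G$ in the increasing order. Thus every initial segment of $A$ has at least as many outsiders as members. In the second case the same holds for the final segments of $B$. So at most $(\beta_{|A|}+\beta_{|B|})2^n$ sets fail to be group-stable. The $n+1$ sets of size at most one do not affect the estimate. ∎

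### B. SGS accepts an exponentially small fraction

Theorem 3 says nothing when $k$ is near $n/2$, so a different argument is needed. We pass from communities to a family that is closed under taking subsets.

**Definition 2.** Given a non-empty set $X\subseteq V$ of candidates, let every individual in $V-X$ vote for her best element of $X$. The set $X$ is a *slate* if every candidate receives a vote. The empty set is also a slate.

Removing a candidate takes no vote away from the others, so subsets of slates are slates. Every slate has size at most $n/2$.

A family $\mathcal F\subseteq2^V$ *shatters* $X$ if every subset of $X$ equals $S\cap X$ for some $S\in\mathcal F$. The lemma of Pajor (1985) states that $\mathcal F$ shatters at least $|\mathcal F|$ sets.

**Lemma 11.** *The number of strongly group-stable sets with at least two members is at most the number of slates.*

*Proof.* Suppose that these sets shatter $X$, and let $u\in X$. Choose one of them, $S$, with $S\cap X=\{u\}$. By Lemma 1, $u$ has a supporter $s\in S-\{u\}$. Then $s\notin X$, and $s$ ranks $u$ above all of $X-\{u\}\subseteq V-S$. So $s$ votes for $u$. Hence every shattered set is a slate, and Pajor's lemma applies. ∎

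**Theorem 12.** *Every network with $n$ individuals satisfies $|\mathcal C_{scomp}(N)|=O\big((\sqrt{15}/2)^n\big)$, where $\sqrt{15}/2<1.937$.*

*Proof.* By Lemma 11 it suffices to count slates. Adding individuals at the ends of the lists destroys no slate, so we may assume that $n=6r$. Let $f_k$ be the number of slates of size $k$.

Take a slate $X$ of size $k\ge1$, and let $d$ of its candidates receive exactly one vote. There are $n-k$ votes, so $n-k\ge d+2(k-d)$, that is, $d\ge3k-n$.

If $s$ is the only voter for some candidate, then $X\cup\{s\}$ is not a slate, because that candidate is left without a vote. Thus $X$ extends to at most $n-k-d\le2(n-2k)$ slates of size $k+1$. Each slate of size $k+1$ contains $k+1$ slates of size $k$. Therefore
$$(k+1)f_{k+1}\le4(3r-k)f_k\qquad(1\le k<3r).$$

The numbers $g_k=4^k\binom{3r}k$ satisfy this recurrence with equality, so $f_k/g_k$ is non-increasing for $1\le k\le3r$. Using $f_{2r}\le\binom{6r}{2r}$ and Stirling's formula, we obtain
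$$\sum_{k\ge2r}f_k\le\frac{\binom{6r}{2r}}{4^{2r}\binom{3r}{2r}}\,5^{3r}=O\!\left(\Big(\frac{27}4\cdot\frac{125}{16}\Big)^{r}\right)=O\big((15/4)^{3r}\big).$$
The smaller slates number at most $\sum_{k<2r}\binom{6r}k\le(27/4)^{2r}<(15/4)^{3r}$. Finally, $(15/4)^{3r}=(\sqrt{15}/2)^n$. ∎

### C. A network with many communities

In the example of Zeng et al., half of the individuals belong to all the counted communities and serve only to support the other half. We do better by letting the supporters vary with the community.

**Theorem 13.** *For all sufficiently large $n$, some network with $n$ individuals satisfies $|\mathcal C_{conn}(N)|\ge1.79^n$.*

*Proof.* Let $j=\lfloor(n-1)/25\rfloor$ and $m=25j$. We construct a random network on $\{0,1,\dots,m\}$. By Emb, the remaining individuals can be added at the ends of the lists.

**Construction.** For each $s$, independently, let $\xi^s$ be an infinite sequence of independent uniform elements of $\{1,\dots,m\}$. Obtain $\pi_s$ by deleting repetitions from the sequence $0,s,s+1,\xi^s$, omitting $s+1$ if $s=m$. Almost surely this is a complete list.

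Consider the sets $S=\{0\}\cup R$, where $R\subseteq\{1,\dots,m\}$ has $16j$ elements, contains 1, omits $m$, and consists of exactly $5j$ maximal intervals. Call these intervals *runs* and their least elements *heads*. Choosing the lengths of the runs and of the gaps shows that there are
$$\binom{16j-1}{5j-1}\binom{9j-1}{5j-1}\tag{2}$$
such sets. Fix one. Every other member supports 0, so $S\in\mathcal C_{conn}(N)$ as soon as every member is reachable from 0 in the support digraph.

**Search.** Call $s\in S$ *open* if $s+1\in S$. An open member $s$ supports $s+1$, and also every other member occurring in $\xi^s$ before the first outsider. Thus a run is reachable once its head is. Individual 0 is open, and a run of length $\ell$ has $\ell-1$ open members. The runs contain $11j$ open members in total.

Initially only 0 is *available*. Repeatedly take an available open member $s$, read $\xi^s$ up to and including its first outsider, and then discard $s$. Whenever a head is read for the first time, the open members of its run become available. Every head that is read is reachable from 0.

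Each entry read is a fresh uniform draw. If the search stops, continue with further independent draws, so that we obtain an infinite independent uniform sequence. Give the value $-1$ to every occurrence of an outsider, and the value $\ell-1$ to the first occurrence of the head of a run of length $\ell$. While the search lasts, the number of available members is one more than the running sum of these values. So the search reads all heads if the running sum stays non-negative until all heads have occurred.

**Probability of success.** Let the draws arrive at the times of an independent Poisson process of rate $m$. Then the individuals $1,\dots,m$ occur according to independent Poisson processes of rate 1. Put $t=3/2$. Let $\mathcal E$ be the event that, during $[0,t]$, every head occurs and the $9j$ outsiders occur exactly $11j$ times in total. Then
$$\Pr[\mathcal E]=(1-e^{-3/2})^{5j}\;e^{-27j/2}\,\frac{(27j/2)^{11j}}{(11j)!}.\tag{3}$$

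Condition on $\mathcal E$. There are $16j$ valued occurrences in $[0,t]$, and their values sum to 0. The outsiders' times are distributed as $11j$ independent uniform points of $[0,t]$. The heads' first times are independent of these and of each other, with distribution function $(1-e^{-x})/(1-e^{-t})\ge x/t$. They can therefore be coupled to be no later than independent uniform times.

If all $16j$ times were uniform, the values would appear in uniformly random order. Every sequence of sum 0 has a cyclic shift whose partial sums are all non-negative. So the running sum would stay non-negative with probability at least $1/(16j)$. Moving the heads' non-negative values earlier cannot decrease the running sum at any time. Hence
$$\Pr[S\in\mathcal C_{conn}(N)]\ge\Pr[\mathcal E]/(16j).$$

**Count.** By (2), (3) and Stirling's formula, the expectation of $|\mathcal C_{conn}(N)|$ is at least $e^{(\gamma-o(1))j}$, where
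$$\gamma=\ln\frac{16^{16}}{5^5\,11^{11}}+\ln\frac{9^9}{5^5\,4^4}+5\ln(1-e^{-3/2})+\Big(11\ln\frac{27}{22}-\frac52\Big).$$
Term by term, $\gamma>9.937+6.182-1.263-0.248=14.608$, whereas $25\ln1.79<14.556$. Some network attains at least the expectation, which proves the theorem. ∎

## V. The size of $\mathcal C_{grow}\cap\mathcal C_{scomp}$

We recall the clique-growing function of Zeng et al. A *clique* is a set that all its members rank first. A set $S$ belongs to $\mathcal C_{harmon}(N)$ if, for every member $u$ and outsider $w$, more than half of $S-\{u\}$ rank $u$ above $w$. The collection $\mathcal C_{grow}(N)$ consists of the cliques and the sets obtained from them by adding one individual at a time, each new set being in $\mathcal C_{harmon}(N)$.

Zeng et al. proved that $|\mathcal C_{grow}(N)|=O(n^2)$ for every $N$. We show that this order is attained even after intersecting with $\mathcal C_{scomp}$.

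**Theorem 14.** *The maximum of $|(\mathcal C_{grow}\cap\mathcal C_{scomp})(N)|$ over networks with $n$ individuals is $\Theta(n^2)$.*

*Proof.* Let $m=\lfloor n/7\rfloor\ge3$. Choose disjoint triples $K_1,\dots,K_m$, an element $a_i\in K_i$ for each $i$, and a sequence
$$p_1,q_1,p_2,q_2,\dots,p_{2m},q_{2m}\tag{4}$$
of further individuals. The elements of $K_i$ list $K_i$ first, then (4), and then the rest. For each $j$, the lists of $p_j$ and $q_j$ are opposite to each other and begin as follows.

- For $j\le m$, the list of $p_j$ begins $a_j,q_j,q_{j-1}$, and that of $q_j$ begins $p_j,q_{j+1}$. Here the indices are cyclic in $\{1,\dots,m\}$.
- For $j>m$, the list of $p_j$ begins with $q_1$, and that of $q_j$ with $q_2$.

In each case the two beginnings are disjoint, so such opposite lists exist. Any other lists are arbitrary. Let $S_{i,t}$ consist of $K_i$ and the first $t$ terms of (4).

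**Claim 1.** $S_{i,t}\in\mathcal C_{grow}(N)$ for $0\le t\le4m$.

The set $K_i$ is a clique. For $t\ge1$, compare a member $u$ with an outsider $w$. All three elements of $K_i$ prefer $u$. The votes of each complete pair $p_j,q_j$ cancel, and at most one pair is incomplete. After the vote of $u$ is removed, $u$ still wins by at least $3-1-1=1$. So $S_{i,t}\in\mathcal C_{harmon}(N)$.

**Claim 2.** $S=S_{i,t}$ is strongly group-stable for $2m\le t\le4m$.

Suppose that everybody in $S-G$ weakly prefers $V-S$ to some non-empty $G\subsetneq S$. By Lemma 1, whoever supports an element of $G$ belongs to $G$. Each element of $K_i$ supports all other members, so $K_i\subseteq G$. Next, $p_i$ supports $a_i$, $q_i$ supports $p_i$, and $q_j$ supports $q_{j+1}$ cyclically for $j\le m$. Hence $q_1,\dots,q_m\in G$.

For $j\le m$, the first three entries of $\pi_{p_j}$ now contain at least two elements of $G$ and at most one outsider. There are at least six outsiders, so Lemma 1 gives $p_j\in G$. Every remaining member supports $q_1$ or $q_2$. Thus $G=S$, a contradiction.

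The two claims give $m(2m+1)=\Omega(n^2)$ distinct communities. ∎

## VI. Conclusion

Strong group stability was introduced to make communities easy to verify. We have shown that it also makes them local. The number of communities of size $k$ through an individual is $2^{\Theta(k)}$ in the worst case, with no dependence on the size of the network, while group stability allows $\Theta_k(n^{k-2})$. Globally, SGS rejects all but an exponentially small fraction of the subsets of every network, while GS may reject almost none.

We have not determined the two exponential bases. The local one lies between $4$ and $27/4$, and the global one between $1.79$ and $\sqrt{15}/2$. Each upper bound uses only part of the axiom: Theorem 3 uses only groups that avoid the starting individual, and Theorem 12 only groups of size one. Combining the two kinds of constraint is a natural way to try to narrow the gaps.

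## References

- A. Albano and B. Chornomaz (2017). Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension. *International Journal of General Systems* 46.
- M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes and S.-H. Teng (2013). Finding endogenously formed communities. *SODA*. arXiv:1201.4899.
- C. Borgs, J. Chayes, J. Kahn and L. Lovász (2013). Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms* 42.
- C. Borgs, J. Chayes, A. Marple and S.-H. Teng (2016). An axiomatic approach to community detection. *ITCS*. Full version: arXiv:1410.5152.
- R. G. Downey and M. R. Fellows (1999). *Parameterized Complexity*. Springer.
- R. L. Graham, D. E. Knuth and O. Patashnik (1994). *Concrete Mathematics*, 2nd edition. Addison-Wesley.
- J. Kleinberg (2002). An impossibility theorem for clustering. *NIPS*.
- D. C. McGarvey (1953). A theorem on the construction of voting paradoxes. *Econometrica* 21.
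- A. Pajor (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.
- G. Zeng, Y. Wang, J. Pu, X. Liu, X. Sun and J. Zhang (2016). Communities in preference networks: refined axioms and beyond. arXiv:1603.03543.
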